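# Minimization Problems with Constraints under Palais–Smale Conditions of Higher Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the closed sets in a Banach space on which a Palais–Smale condition with prescribed tolerances yields a minimizer for every proper lower semicontinuous functional bounded from below. They are the sets in which every random chain of finite cost almost surely has a cluster point. This extends the existence theorem of Le and Motreanu. The condition of order two suffices on all bounded closed subsets of the predual of the James tree space, which has neither a uniformly smooth renorming nor the Radon–Nikodým property. Without constraints, it suffices exactly in the 2-smoothable spaces, even if only bounded $C^\infty$ functionals are considered.

**Key words** constrained minimization · Palais–Smale condition · variational principles · martingales

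## 1. Introduction

Given a nonempty closed subset $S$ of a real Banach space $X\neq\{0\}$, we study the problem

$$\text{(P)}\qquad m=\inf_{v\in S}\Phi(v).$$

The functional $\Phi:X\to\mathbb R\cup\{+\infty\}$ is called *admissible* if $\Phi|_S$ is lower semicontinuous, bounded from below and not identically $+\infty$.

Le and Motreanu ([10], Theorem 2.4) proved that (P) is solvable for an admissible $\Phi$ if every minimizing sequence $(u_n)\subset S$ with

$$\Phi^D(u_n;v)\geq-\varepsilon_n\|v\|,\quad\forall v\in T_{u_n}S,\qquad\varepsilon_n\to0^+,\tag{1.1}$$

has a convergent subsequence. Here $T_uS$ is the contingent cone and $\Phi^D(u;v)=\limsup_{t\downarrow0,\,z\to v}(\Phi(u+tz)-\Phi(u))/t$.

Such a theorem becomes stronger when fewer sequences have to be tested, and three ways of achieving this are well known. One can insert weights, following Cerami [2] and Zhong [18]. In sufficiently smooth spaces, the principle of Borwein and Preiss [1] adds second-order information (see also [8] for minimax levels). On bounded sets in spaces with the Radon–Nikodým property, Stegall's principle [15] gives exact minimizers of small linear perturbations. Each method has its own sufficient hypothesis.

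First, we formulate a family of Palais–Smale conditions that covers these three cases. For each member of the family, we find a condition on $S$ that is necessary and sufficient for the existence theorem to hold (Theorem 2.5). For the unweighted conditions of order $p\in[1,2]$, the same hypothesis extends the coercivity theorem of [10].

Next, we show that order two suffices on bounded closed sets in the predual of the James tree space, a case covered by neither [1] nor [15]. No higher order suffices on the unit ball of that space.

Finally, on every Banach space that is not 2-smoothable we construct a bounded $C^\infty$ functional whose Hessian has a uniformly negative direction at every point. Thus, for $S=X$ and order two, smoothness of $\Phi$ cannot replace our hypothesis.

The approach is probabilistic. Martingales have been linked with perturbed minimization by Ghoussoub, Lindenstrauss and Maurey [9] (see also the survey [4]), and with Hessian maximum principles on manifolds (see [12]). Converses to variational principles appear in [16] for Ekeland's principle [6], and in [7] for smooth principles. Recently, Wang ([17], Theorem 1.6) showed that $X$ is 2-smoothable exactly when every Lipschitz concave function on $X$ has a proximal subgradient somewhere. This gives the necessity of 2-smoothability for nonsmooth unconstrained problems. It does not cover smooth functionals, which have proximal subgradients everywhere. To our knowledge, Theorems 2.5, 5.1 and 6.2 are new.

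Section 2 contains the existence theorem and Section 3 treats coercivity. Section 4 relates our hypothesis to the geometry of $X$. The James tree example occupies Section 5. Section 6 gives a second-order multiplier rule and the smooth counterexample.

## 2. Existence of Solutions

Fix continuous functions $r:X\to[0,\infty)$ and $\omega:X\times X\to[0,\infty)$ such that, for each $y$, one has $\omega(u,y)=O(\|u-y\|)$ as $u\to y$. In particular, $\omega(y,y)=0$.

For $\varepsilon>0$, a point $u\in S$ with $\Phi(u)<\infty$ is called *$\varepsilon$-critical* if there is $\xi\in X^*$ such that

$$\|\xi\|\leq\varepsilon r(u),\qquad\Phi(y)\geq\Phi(u)+\langle\xi,y-u\rangle-\varepsilon\,\omega(u,y),\quad\forall y\in S.\tag{2.1}$$

DEFINITION 2.1. The functional $\Phi$ satisfies $(PS)_{r,\omega}$ at the level $c\in\mathbb R$ if every sequence of $\varepsilon_n$-critical points $u_n$ with $\varepsilon_n\to0$ and $\Phi(u_n)\to c$ has a convergent subsequence.

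It satisfies the *relaxed* $(PS)_{r,\omega}$ condition if there is a continuous nonincreasing $w:(0,\infty)\to[1,\infty)$ with $\int_0^1w<\infty$ such that this is true, at the level $m$, for those sequences which also satisfy

$$\Phi(u_n)>m,\qquad\varepsilon_n\,w(\Phi(u_n)-m)\to0.$$

EXAMPLE 2.2. For $r=1$ and $\omega(u,y)=\|y-u\|^p$ with $p\geq1$, we speak of the condition *of order $p$* and write $(PS)_p$. Let $v\in T_uS$, and insert in (2.1) points $y=u+t_kz_k\in S$ with $t_k\downarrow0$ and $z_k\to v$. This gives $\Phi^D(u;v)\geq-2\varepsilon\|v\|$. Hence the condition based on (1.1) implies $(PS)_p$.

The relaxed condition allows noncompact solution sets. For instance, $\Phi(x)=(\|x\|^2-1)^2$ on an infinite-dimensional Hilbert space violates the condition of [10] at the level $0$. It satisfies the relaxed $(PS)_p$ condition with $w(s)=\max\{1,s^{-1/2}\}$, because $\|\Phi'(x)\|=4\|x\|\Phi(x)^{1/2}$.

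A *chain* in $S$ consists of the following data:

- a rooted tree in which each node has a finite nonempty set of successors;
- a point $x_\nu\in S$ for each node $\nu$;
- positive transition probabilities from each node to its successors.

The infinite branches form a compact metrizable space $\Omega$ with a Borel probability $\mathbb P$. We denote by $U_k:\Omega\to S$ the point visited at depth $k$, and by $\mathbb E_k$ the conditional expectation given the node of depth $k$. The *cost* of the chain is $\mathbb E\sum_{k\geq0}\gamma_k$, where

$$\gamma_k=r(U_k)\,\|\mathbb E_kU_{k+1}-U_k\|+\mathbb E_k\,\omega(U_k,U_{k+1}).$$

The event that the path $(U_k)$ has a norm cluster point is the projection of a Borel subset of $\Omega\times\mathbb N^{\mathbb N}$. It is therefore measurable for the completion of $\mathbb P$.

DEFINITION 2.3. The set $S$ is *$(r,\omega)$-complete* if every chain in $S$ of finite cost has a cluster point almost surely (a.s.). For the data of Example 2.2 we say *$p$-cost* and *$p$-complete*.

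EXAMPLE 2.4. Every closed set is 1-complete, since almost all paths of a chain of finite 1-cost have finite length. Also, $(r,\omega)$-completeness passes to closed subsets and persists when $r$ and $\omega$ are increased.

Our main result is the following.

THEOREM 2.5. *For a nonempty closed set $S\subset X$, the following are equivalent.*

(i) *$S$ is $(r,\omega)$-complete.*

(ii) *For every admissible $\Phi$, every $\varepsilon>0$ and every $x_0\in S$ with $\Phi(x_0)<\infty$, there is an $\varepsilon$-critical point $u$ with $\Phi(u)\leq\Phi(x_0)$.*

(iii) *Problem* (P) *has a solution for every admissible $\Phi$ satisfying the relaxed $(PS)_{r,\omega}$ condition.*

(iv) *Problem* (P) *has a solution for every locally Lipschitz $\Phi:X\to[0,1]$ satisfying $(PS)_{r,\omega}$ at the level $m$.*

The proof uses two lemmas. The first holds on any closed set.

LEMMA 2.6. *Let $\Phi,\varepsilon,x_0$ be as in* (ii). *There is a chain in $S$ starting at $x_0$, of cost at most $(\Phi(x_0)-m)/\varepsilon$, such that $\Phi(U_k)$ converges a.s. to a limit $\Lambda$ with $\mathbb E\Lambda\leq\Phi(x_0)$. Almost surely, every cluster point $u$ of the path is $\varepsilon$-critical and satisfies $\Phi(u)\leq\Lambda$.*

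*Proof.* For $x\in S$ and a finitely supported probability $\mu$ on $S\cap\operatorname{dom}\Phi$, set

$$J(x,\mu)=\int\Phi\,d\mu+\varepsilon r(x)\Big\|\int y\,d\mu(y)-x\Big\|+\varepsilon\int\omega(x,y)\,d\mu(y).$$

The function $V=\inf_\mu J(\cdot,\mu)$ is finite and upper semicontinuous, and $m\leq V\leq\Phi$. Thus $g=\Phi-V$ is nonnegative and lower semicontinuous on $S$.

Suppose that $g(u)=0$. The convex hull of the points

$$\big(y-u,\ \Phi(y)-\Phi(u)+\varepsilon\omega(u,y)\big),\qquad y\in S\cap\operatorname{dom}\Phi,$$

contains the origin and misses the open convex cone $D=\{(z,t):t<-\varepsilon r(u)\|z\|\}$. By the Hahn–Banach theorem, some continuous linear functional is nonnegative on this hull and negative on $D$. Since $(0,-1)\in D$, we may write it as $t-\langle\xi,z\rangle$. These two sign conditions give (2.1), so $u$ is $\varepsilon$-critical.

For each $x\in S\cap\operatorname{dom}\Phi$, choose $\mu_x$ with $J(x,\mu_x)\leq\Phi(x)-g(x)/2$, taking the Dirac mass at $x$ if $g(x)=0$. The chain starting at $x_0$ with transitions $\mu_x$ satisfies

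$$\mathbb E_k\Phi(U_{k+1})+\varepsilon\gamma_k+\tfrac12g(U_k)\leq\Phi(U_k).$$

Summing expectations gives the bound on the cost and shows that $g(U_k)\to0$ a.s. The supermartingale $\Phi(U_k)$ is bounded from below, so it converges a.s., and Fatou's lemma gives $\mathbb E\Lambda\leq\Phi(x_0)$. The last assertion follows from the lower semicontinuity of $g$ and $\Phi$. □

We say that a set $\Gamma\subset\Omega$ *avoids* $x\in X$ if there are a neighborhood $O$ of $x$ and an integer $k_0$ such that $U_k\notin O$ on $\Gamma$ for all $k\geq k_0$.

LEMMA 2.7. *If, with positive probability, the path of a chain has no cluster point, then some Borel set $\Gamma$ with $\mathbb P(\Gamma)>0$ avoids every point of $X$.*

*Proof.* By inner regularity, there is a compact $A_0\subset\Omega$ of positive probability whose paths have no cluster points. Let $F_0$ be the closure of the countable set $\{x_\nu\}$. Points outside $F_0$ are avoided by $\Omega$.

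For a Borel set $A\subset\Omega$ and $F\subset F_0$, call the pair $(A,F)$ *good* if, for every $\eta>0$, some Borel set $\Gamma\subset A$ with $\mathbb P(A\setminus\Gamma)<\eta$ avoids all points of $F$. For countable families, the following rules hold:

- if all $(A,F^j)$ are good, so is $(A,\bigcup_jF^j)$, by intersecting sets $\Gamma$ with summable errors;
- if all $(A^j,F)$ are good, so is $(\bigcup_jA^j,F)$, by taking a sufficiently large finite union of sets $\Gamma$.

It suffices to prove that $(A_0,F_0)$ is good. Assume that it is bad. We construct decreasing bad pairs $(A_n,F_n)$ with $A_n$ compact and $F_n$ closed.

By separability and the first rule, there is a closed $F_n\subset F_{n-1}$ of diameter at most $1/n$ such that $(A_{n-1},F_n)$ is bad. Now $A_{n-1}$ is the union of the compact sets

$$A_{n-1}\cap\{d(U_k,F_n)<1/n\},\qquad k\geq n,$$

and of a remainder that avoids all points of $F_n$. By the second rule, one of these compact sets, say for $k=k_n$, forms a bad pair with $F_n$. Call it $A_n$.

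Both members of a bad pair are nonempty. Hence $\bigcap A_n\neq\emptyset$, and $\bigcap F_n$ consists of one point $x$. On $\bigcap A_n$ we have $U_{k_n}\to x$ with $k_n\geq n$, contrary to the choice of $A_0$. □

*Proof of Theorem 2.5.* (i)⇒(ii). In Lemma 2.6, the event $\{\Lambda\leq\Phi(x_0)\}$ has positive probability. Almost every path in it has a cluster point, and this point has the required properties.

(ii)⇒(iii). Suppose that $m$ is not attained. The function $\beta(s)=\int_0^sw$ is concave and is an increasing homeomorphism of $[0,\infty]$. Thus $\Psi=\beta(\Phi-m)$ is admissible on $S$, with infimum $0$. By (ii), $\Psi$ has $(1/n)$-critical points $u_n$ with $\Phi(u_n)\to m$. Setting $\lambda_n=w(\Phi(u_n)-m)$, we get from concavity

$$\Psi(y)-\Psi(u_n)\leq\lambda_n(\Phi(y)-\Phi(u_n)),\quad\forall y\in S.$$

So $u_n$ is $\varepsilon_n$-critical for $\Phi$, with $\varepsilon_n\lambda_n=1/n$. A subsequence therefore converges, and its limit solves (P), a contradiction.

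(iii)⇒(iv). Take $w=1$.

(iv)⇒(i). Suppose that (i) fails. Take a chain of finite cost witnessing this, and let $\Gamma$ be given by Lemma 2.7. Put

$$f_k=\mathbb E_k\Big(\mathbf 1_{\Omega\setminus\Gamma}+\sum_{j\geq k}\gamma_j\Big)+2^{-k},$$

so that

$$\mathbb E_kf_{k+1}=f_k-\gamma_k-2^{-k-1}.\tag{2.2}$$

Let $f_\nu>0$ be the value of $f_k$ at a node $\nu$ of depth $k$. Since $f_k\to\mathbf 1_{\Omega\setminus\Gamma}$ in $L^1$, we have $\inf_\nu f_\nu=0$. Every node in $\mathcal N=\{\nu:f_\nu<1\}$ lies on a branch belonging to $\Gamma$. As each depth contains finitely many nodes, the family $(x_\nu)_{\nu\in\mathcal N}$ is locally finite in $X$.

Choose $L_\nu$ greater than the depth of $\nu$ and so large that

$$r(u)\|u-x_\nu\|+\omega(u,x_\nu)\leq L_\nu\|u-x_\nu\|\quad\text{if }\|u-x_\nu\|\leq1/L_\nu.\tag{2.3}$$

The balls $B(x_\nu,1/L_\nu)$, $\nu\in\mathcal N$, also form a locally finite family. Consequently,

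$$\Phi(x)=\min\Big\{1,\ \inf_{\nu\in\mathcal N}\big(f_\nu+L_\nu\|x-x_\nu\|\big)\Big\}$$

is locally a minimum of finitely many positive Lipschitz functions. Moreover, $\Phi(x_\nu)\leq f_\nu$ for all nodes. Hence $m=0$, and $m$ is not attained.

Suppose that $u$ is $\frac12$-critical and $\Phi(u)<1$. Then $\Phi(u)=f_\nu+L_\nu\|u-x_\nu\|$ for some $\nu\in\mathcal N$, of depth $k$ say. By (2.1) and (2.3),

$$f_\nu\geq\Phi(x_\nu)\geq\Phi(u)-\tfrac12L_\nu\|u-x_\nu\|.$$

This forces $u=x_\nu$ and $\Phi(u)=f_\nu$. Averaging (2.1) over the successors of $\nu$ now gives $\mathbb E_kf_{k+1}\geq f_k-\gamma_k/2$ at $\nu$, which contradicts (2.2).

Thus no such $u$ exists. So $(PS)_{r,\omega}$ holds vacuously at the level $0$, and (iv) fails. □

*Remark 2.8.* (a) Every solution $u$ of (P) satisfies $\Phi^D(u;v)\geq0$ on $T_uS$. By Examples 2.2 and 2.4, Theorem 2.4 of [10] is therefore contained in the case $p=1$ of (i)⇒(iii).

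(b) Composing with a concave function, as in (ii)⇒(iii), is a familiar device in the theory of nonlinear error bounds (cf. [3]).

## 3. A Coercivity Property

Let $1\leq p\leq2$. A Banach space $Y$ is *$p$-smoothable* if it has an equivalent norm such that, for some $K$,

$$|x+y|+|x-y|\leq2+K|y|^p\quad\text{whenever }|x|=1.\tag{3.1}$$

By Pisier's theorem [13, 14], this holds if and only if there is a constant $C_Y$ such that all finite $Y$-valued martingale difference sequences in $L^p$ satisfy

$$\mathbb E\Big\|\sum d_k\Big\|^p\leq C_Y^p\sum\mathbb E\|d_k\|^p.\tag{3.2}$$

Every space is 1-smoothable. The real line is $p$-smoothable, and finite products preserve the property. For Hilbert spaces and $p=2$, one has $C_Y=1$.

For a chain, we write $\Delta_k=U_{k+1}-U_k$ and $\alpha_k=\mathbb E_k\Delta_k$.

LEMMA 3.1. *Consider a chain of finite $p$-cost, $p\geq1$, and put $\rho_k=\mathbb E\sum_{j\geq k}\gamma_j$.*

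(a) *If $p\leq2$, $Y$ is $p$-smoothable and $T:X\to Y$ is linear with $\|T\|\leq1$, then $TU_k$ converges a.s. and*

$$\mathbb E\big\|\lim_lTU_l-TU_k\big\|\leq\rho_k+2C_Y\rho_k^{1/p}.$$

(b) *If $p\leq2$, or if the chain lies in a bounded set, then almost every path having a cluster point converges.*

*Proof.* The martingale differences $d_k=\Delta_k-\alpha_k$ satisfy $\mathbb E\|d_k\|^p\leq2^p\mathbb E\|\Delta_k\|^p$. By (3.2), $\sum Td_k$ converges in $L^p$, and hence a.s. Together with $\mathbb E\sum_{j\geq k}\|\alpha_j\|\leq\rho_k$, this gives (a).

For (b), fix one of the countably many points $z=x_\nu$. The process $\|U_k-z\|+\sum_{j<k}\|\alpha_j\|$ is a submartingale. If the chain is bounded, this process is bounded in $L^1$. If $p\leq2$, the differences $e_k$ of its martingale part satisfy $\sum\mathbb E|e_k|^p\leq2^p\rho_0$, so that part converges, while the predictable part is nondecreasing.

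In both cases, a.s., $\|U_k-z\|$ has a limit in $[0,\infty]$ for all such $z$. If $x$ is a cluster point of the path, this limit equals $\|x-z\|$. Taking $z$ arbitrarily close to $x$ shows that $U_k\to x$. □

THEOREM 3.2. *Let $1\leq p\leq2$, and let $S$ be closed, unbounded and $p$-complete. If an admissible $\Phi$ satisfies $(PS)_p$ at every level, then $\Phi(x)\to+\infty$ as $\|x\|\to\infty$ in $S$.*

*Proof.* Suppose that $c=\liminf_{\|x\|\to\infty,\,x\in S}\Phi(x)$ is finite. Given $\varepsilon>0$, choose $R>1/\varepsilon$ such that $\Phi>c-\varepsilon$ on $S\cap\{\|x\|>R\}$. Set $\Psi=\max\{\Phi,c-\varepsilon\}$.

Take $x_0\in S$ of large norm with $\Phi(x_0)<c+\varepsilon$, and a unit functional $\ell$ with $\ell(x_0)=\|x_0\|$. Lemma 2.6, applied to $\Psi$, gives a chain of cost at most $2$ with $\Lambda\geq c-\varepsilon$ and $\mathbb E(\Lambda-c+\varepsilon)\leq2\varepsilon$. By Lemma 3.1(a),

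$$\mathbb E\big|\lim_k\ell(U_k)-\|x_0\|\big|\leq C,$$

where $C$ depends only on $p$. Markov's inequality and $p$-completeness provide an $\varepsilon$-critical point $u$ of $\Psi$ with

$$c-\varepsilon\leq\Psi(u)\leq c+5\varepsilon,\qquad\|u\|\geq\|x_0\|-3C.$$

If $\|x_0\|$ is large enough, then $\|u\|>R$ and $\varepsilon(\|u\|-R)^p\geq c-m$. It follows that $\Phi(u)=\Psi(u)$ and $\Phi(y)\geq\Psi(y)-\varepsilon\|y-u\|^p$ on $S$. So $u$ is $2\varepsilon$-critical for $\Phi$, and $\|u\|>1/\varepsilon$. Letting $\varepsilon\to0$ contradicts $(PS)_p$ at the level $c$. □

The case $p=1$ contains Theorem 3.3 of [10].

## 4. Completeness and the Geometry of the Space

A *dyadic tree* of height $N$ is a family $(x_\sigma)$, indexed by the words in $\{+,-\}$ of length at most $N$, with $x_{\sigma\pm}=x_\sigma\pm d_\sigma$. Its *$p$-energy* is $\sum_{|\sigma|<N}2^{-|\sigma|}\|d_\sigma\|^p$.

The next proof combines the value function method of martingale renorming theory [13, 14] with the convexification of bump functions ([5], Chapter V).

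LEMMA 4.1. *Let $1<p\leq2$, and let $Z$ be a Banach space that is not $p$-smoothable. For all $R,\eta>0$, there is a dyadic tree in $Z$ with root $0$, all leaves of norm greater than $R$, and $p$-energy less than $\eta$.*

*Proof.* Let $V(x)$ be the infimum of the energies of trees with root $x$ and all leaves of norm at least $1$. By scaling, it suffices to prove that $b=V(0)$ vanishes. Assume $b>0$.

The function $V$ is even and vanishes for $\|x\|\geq1$. One step of length $2$ shows that $V\leq4$. Joining two trees, padded with zero increments, gives

$$V(x+d)+V(x-d)\geq2V(x)-2\|d\|^p.\tag{4.1}$$

For $\|x\|\leq2$, let $W(x)=\sup\sum\lambda_iV(x_i)$, over all finite convex combinations $x=\sum\lambda_ix_i$ with $\|x_i\|\leq2$. If $\lambda$ is the total weight of the points with $\|x_i\|<1$, then $\sum\lambda_iV(x_i)\leq4\lambda$ and $\|x\|\leq2-\lambda$. Thus $W$ is even and concave, $W(0)\geq b$, and $0\leq W(x)\leq4(2-\|x\|)$. In particular, $W$ is continuous for $\|x\|<2$.

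The set $\{W\geq b/2\}$ lies between the balls of radii $1$ and $2-b/8$. It is therefore the unit ball of an equivalent norm $|\cdot|$.

Let $|x|=1$, so that $W(x)=b/2$, and let $\|d\|\leq b/16$. Any combination representing $x$ with $\sum\lambda_iV(x_i)>b/4$ has $\lambda>b/16$. Shift its points of norm less than $1$ by $\pm d/\lambda$ and use (4.1). With $K=32/b$, this gives

$$W(x+d)+W(x-d)\geq b-K\|d\|^p.$$

Let $\xi$ be a supergradient of $W$ at $x$. Comparison with $W(0)$ gives $\kappa:=-\langle\xi,x\rangle\geq b/2$. Since $W\geq0$ on $B(x,b/8)$, we have $\|\xi\|\leq4$. The last display yields

$$W(x+d)\geq b/2+\langle\xi,d\rangle-K\|d\|^p.\tag{4.2}$$

Put $K_1=6+32/b$ and $K_2=3KK_1^p/b$. For small $y$, set

$$s=1-\langle\xi,y\rangle/\kappa+K_2\|y\|^p,\qquad d=(x+y)/s-x.$$

If $\|y\|$ is below a bound depending only on $b$ and $p$, then $|s-1|\leq(1+8/b)\|y\|\leq\frac12$ and $\|d\|\leq K_1\|y\|\leq b/16$. Moreover,

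$$\langle\xi,d\rangle=\kappa K_2\|y\|^p/s\geq K\|d\|^p.$$

By (4.2), $|x+y|\leq s$. Adding the estimates for $y$ and $-y$ proves (3.1) for small $y$, and the triangle inequality covers the remaining $y$. This contradicts the hypothesis on $Z$. □

THEOREM 4.2. *Let $1\leq p\leq2$, let $a:[0,\infty)\to(0,1]$ be continuous and nonincreasing, and set*

$$r(u)=a(\|u\|),\qquad\omega(u,y)=\frac{a(\|u\|)}{(1+\|u\|)^{p-1}}\|y-u\|^p.$$

*Then $X$ is $(r,\omega)$-complete if and only if $X$ is $p$-smoothable and $\int_0^\infty a=\infty$. Also, $X$ is $p$-complete if and only if it is $p$-smoothable.*

*Proof.* Suppose that $X$ is $p$-smoothable and that $A(t)=\int_0^ta$ is unbounded. Choose an equivalent norm on $X\times\mathbb R$ satisfying (3.1), scaled so that $N(x):=|(x,1)|\geq1+\|x\|$. If $j$ is a unit functional norming $z\neq0$, then (3.1) gives

$$|z+y|\leq|z|+\langle j,y\rangle+K|z|^{1-p}|y|^p.$$

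Since $A$ is concave and $a(N(x))\leq a(\|x\|)$, there is a constant $C$ such that every chain satisfies

$$\mathbb E_kA(N(U_{k+1}))\leq A(N(U_k))+C\gamma_k.$$

If the cost is finite, the supermartingale $A(N(U_k))-C\sum_{j<k}\gamma_j$ has an integrable lower bound, so it converges a.s. Hence almost every path is bounded. The chain stopped on first leaving a given ball has finite $p$-cost, and it converges a.s. by Lemma 3.1(a). Thus $X$ is $(r,\omega)$-complete. Taking $a=1$ and using Example 2.4, we see that every $p$-smoothable space is $p$-complete.

Conversely, if $\int_0^\infty a<\infty$, the deterministic chain $U_k=ke$, with $\|e\|=1$, has finite cost and no cluster point.

If $X$ is not $p$-smoothable, then $p>1$. Concatenate translates of the trees from Lemma 4.1, using $R=1$ and $\eta=2^{-n}$ at stage $n$. The resulting martingale has finite $p$-cost, and all its paths diverge. By Lemma 3.1(b), $X$ is not $p$-complete. Hence it is not $(r,\omega)$-complete either. □

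We use two standard facts about the Radon–Nikodým property (RNP), found in [14], Chapter 2. In a space with the RNP, every $L^1$-bounded martingale converges a.s. In a space without it, the closed unit ball contains a chain with $\alpha_k=0$ and $\|\Delta_k\|\geq\delta$ for all $k$, for some $\delta>0$.

PROPOSITION 4.3. *If $X$ has the RNP, then every bounded closed subset of $X$ is $(1,0)$-complete, hence $p$-complete for all $p\geq1$. Conversely, if the closed unit ball is $p$-complete for some $p>2$, then $X$ has the RNP.*

*Proof.* For a bounded chain with $\mathbb E\sum\|\alpha_k\|<\infty$, the martingale $U_k-\sum_{j<k}\alpha_j$ is bounded in $L^1$. This proves the first assertion.

Let $p>2$, and consider a step from $\sum\lambda^iy_i$ to the points $y_i$, taken with probabilities $\lambda^i$. For $0<h<1$, let $(M_j)$ be the martingale in the Euclidean simplex which starts at $(\lambda^i)$ and moves from $M$ to $(1-h)M+he_i$ with probability $M^i$. Then

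$$\sum_jh^2\,\mathbb E(1-|M_j|_2^2)=\sum_j\mathbb E|M_{j+1}-M_j|_2^2\leq1.$$

After $J$ steps, make a final step with $h=1$. The expected sum of the $p$th powers of the step lengths is at most

$$(2h)^{p-2}+2^{p-2}\,\mathbb E(1-|M_J|_2^2).$$

This is arbitrarily small if first $h$ is small and then $J$ is large. Applying the map $M\mapsto\sum M^iy_i$, we can therefore replace the given step by a finite martingale in $\operatorname{co}\{y_i\}$ with the same endpoints and arbitrarily small $p$-cost.

If $X$ fails the RNP, do this at every node of the chain recalled above, with cost at most $2^{-k}$ at depth $k$. We obtain a chain in the unit ball of finite $p$-cost whose paths all diverge. Lemma 3.1(b) completes the proof. □

*Remark 4.4.* These results locate the known existence theorems inside Theorem 2.5. The case $p=1$ of Theorem 4.2 corresponds to [2, 18], its unweighted case to [1], and the first part of Proposition 4.3 to [15]. The relation between $p$-smoothability and martingale convergence is classical [14]. The cited variational principles also give further information, such as localization in norm or strong minima, which Theorem 2.5 does not assert.

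## 5. An Example

Let $JT$ be the James tree space, with unit vectors $e_t$ indexed by the infinite binary tree. Let $B\subset JT^*$ be the closed linear span of the coordinate functionals. We use the following facts from Lindenstrauss and Stegall [11]:

- $B^*=JT$, and $B$ fails the RNP;
- $\|\sum_{|t|=n}c_te_t\|=(\sum c_t^2)^{1/2}$ for each level $n$;
- for $x\in JT^*$, the limit of $x(e_t)$ exists along every branch, and $x\in B$ exactly when all these limits vanish.

In particular, $B$ is not reflexive, so it is not $p$-smoothable for any $p>1$. For such $p$, neither sufficient condition of Section 4 applies.

THEOREM 5.1. *Let $S$ be a nonempty bounded closed subset of $B$. Then* (P) *has a solution for every admissible $\Phi$ satisfying the relaxed $(PS)_2$ condition. On the closed unit ball of $B$, the corresponding statement is false for every order $p>2$.*

*Proof.* The second assertion follows from Proposition 4.3 and Theorem 2.5. For the first, we show that $S$ is 2-complete.

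Take a chain in $S$ of finite 2-cost. By Lemma 3.1(a), all its coordinates converge a.s. Since $S$ is bounded, $U_k$ converges weak* a.s. to some $U_\infty\in JT^*$.

The level operators $T_nx=(x(e_t))_{|t|=n}$ map $JT^*$ into Euclidean spaces with norm at most $1$. Also, $\|T_nx\|\to0$ for each $x\in B$. Lemma 3.1(a) gives

$$\mathbb E\|T_nU_\infty\|\leq\mathbb E\|T_nU_k\|+\rho_k+2\rho_k^{1/2}.$$

Letting first $n\to\infty$ and then $k\to\infty$, we find $\mathbb E\|T_nU_\infty\|\to0$. So $\|T_nU_\infty\|\to0$ a.s. along a subsequence. Almost surely, then, all branch limits of $U_\infty$ vanish, which means that $U_\infty\in B$.

As $B$ and $JT$ are separable, $U_\infty$ is a bounded, strongly measurable $B$-valued random variable. Hence $\mathbb E_kU_\infty\to U_\infty$ in $L^1(\Omega;B)$. Dominated convergence, applied to each coordinate, gives

$$\mathbb E_kU_\infty-U_k=\mathbb E_k\sum_{j\geq k}\alpha_j.$$

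The right-hand side has $L^1$ norm at most $\rho_k$. Therefore $U_k\to U_\infty$ in $L^1(\Omega;B)$, and a subsequence converges a.s. in norm. Thus $S$ is 2-complete, and Theorem 2.5 applies. □

## 6. Application to a Second-Order Multiplier Rule

For smooth data, the condition of order two can be tested with derivatives.

COROLLARY 6.1. *Let $Y$ be a Banach space and $G\in C^2(X,Y)$. Assume that $S=G^{-1}(0)$ is nonempty and 2-complete, and that $G'(u)$ is onto for all $u\in S$. If $\Phi\in C^2(X)$ is bounded from below on $S$, then there are a minimizing sequence $(u_n)\subset S$, multipliers $\lambda_n\in Y^*$ and numbers $\varepsilon_n\to0^+$ such that $L_n=\Phi-\lambda_n\circ G$ satisfies*

$$\|L_n'(u_n)\|\leq\varepsilon_n,\qquad L_n''(u_n)[v,v]\geq-2\varepsilon_n\|v\|^2,\quad\forall v\in\ker G'(u_n).\tag{6.1}$$

*Hence* (P) *is solvable if every minimizing sequence satisfying* (6.1) *has a convergent subsequence.*

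*Proof.* By Theorem 2.5(ii), it suffices to treat an $\varepsilon$-critical point $u$, with $\xi$ as in (2.1). For $v\in\ker G'(u)$, Lyusternik's theorem gives points $y_t=u+tv+o(t)\in S$. By (2.1), $\Phi'(u)-\xi$ vanishes on $\ker G'(u)$, so it equals $\lambda\circ G'(u)$ for some $\lambda\in Y^*$.

The function $L=\Phi-\xi-\lambda\circ G$ satisfies $L'(u)=0$ and $L(y_t)-L(u)\geq-\varepsilon\|y_t-u\|^2$. Taylor's formula gives (6.1). □

Take $Y=\{0\}$, so that $S=X$. By Theorem 4.2, the corollary applies when $X$ is 2-smoothable. The next theorem shows that both of its conclusions fail in every other Banach space.

THEOREM 6.2. *If $X$ is not 2-smoothable, there is a $C^\infty$ function $\Phi:X\to[0,1]$ such that for every $x\in X$ some unit vector $v$ satisfies*

$$\Phi''(x)[v,v]\leq-1.$$

*In particular, $\Phi$ has no minimizer, and no sequence satisfies* (6.1) *for the unconstrained problem.*

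We begin with a finite-dimensional construction.

LEMMA 6.3. *Let $Z$ be a Banach space that is not 2-smoothable, and let $R,\eta>0$. There are a finite-dimensional quotient $E$ of $Z$ and a $C^\infty$ function $\psi:E\to[0,\eta]$ such that, whenever $\|y\|\leq R$, some unit vector $e\in E$ satisfies $\psi''(y)[e,e]\leq-1$.*

*Proof. Step 1: the tree.* By Lemma 4.1, there is a dyadic tree of some height $N$ with root $0$, leaves of norm greater than $2R$, and 2-energy less than $\eta/4$. Choose a norming functional for each leaf, and let $E$ be the quotient of $Z$ by their common kernel. The image tree $(x_\sigma)$ in $E$ has the same properties. After a small perturbation, we may assume that all its increments $d_\sigma$ are nonzero.

Put $\delta=\eta/(4N)$. Set $f_\sigma=0$ at the leaves, and

$$f_\sigma=\tfrac12(f_{\sigma+}+f_{\sigma-})+\|d_\sigma\|^2+\delta$$

at the other nodes. Then $f_\emptyset<\eta/2$.

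*Step 2: one function for each inner node.* Fix a Euclidean norm $|\cdot|_2$ on $E$ and a $C^\infty$ function $\chi\geq0$ on $\mathbb R$ with zero set $[-1,1]$. For $|\sigma|<N$, choose an affine function $t=t_\sigma(y)$ with $t_\sigma(x_\sigma+sd_\sigma)=s$ for all $s$. Define

$$q_\sigma(y)=\tfrac{1+t}2f_{\sigma+}+\tfrac{1-t}2f_{\sigma-}+(1-t^2)\|d_\sigma\|^2+\delta,$$

$$g_\sigma(y)=q_\sigma(y)+K_\sigma\big(\chi(t)+|y-x_\sigma-td_\sigma|_2^2\big).$$

The term multiplied by $K_\sigma$ vanishes exactly on the segment $I_\sigma=[x_{\sigma-},x_{\sigma+}]$. We have $q_\sigma\geq\delta$ on $I_\sigma$, $g_\sigma(x_\sigma)=f_\sigma$ and $q_\sigma(x_{\sigma\pm})=f_{\sigma\pm}+\delta$. Moreover,

$$g_\sigma''(y)[d_\sigma,d_\sigma]=-2\|d_\sigma\|^2\quad\text{if }|t_\sigma(y)|<1.\tag{6.2}$$

Working from the leaves toward the root, choose $K_\sigma>0$ so large that the following hold for $\|y\|\leq2R$:

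(A) $g_\sigma(y)>0$;

(B) if $g_\sigma(y)\leq\eta$ and $|t_\sigma(y)|\geq1$, then some successor $\tau$ of $\sigma$ is not a leaf and satisfies $g_\tau(y)<g_\sigma(y)-\delta/2$.

To see that this is possible, suppose that one of them fails at points $y_n$ along a sequence $K_\sigma\to\infty$. By compactness we may assume $y_n\to y$, and necessarily $y\in I_\sigma$. In case (A) we get $q_\sigma(y)\leq0$, which is false. In case (B), $y$ is an endpoint $x_\tau$, and $\tau$ is not a leaf because $\|y\|\leq2R$. Then

$$g_\sigma(y_n)-g_\tau(y_n)\geq q_\sigma(y_n)-g_\tau(y_n)\to\delta,$$

again a contradiction.

*Step 3: covering the ball.* Let $D=\{y\in E:\|y\|\leq R\}$. Since $g_\emptyset(0)<\eta/2$, there are finitely many $z_i\in D$ with $\min_ig_\emptyset(y-z_i)<\eta/2$ on $D$. For $j=(i,\sigma)$ with $|\sigma|<N$, put

$$h_j(y)=g_\sigma(y-z_i)+c_j,\qquad0<c_j<\delta/2.$$

By Sard's theorem, applied to the finitely many pairwise differences, the constants $c_j$ can be chosen so that

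$$j\neq k,\quad h_j(y)=h_k(y)\quad\Longrightarrow\quad h_j'(y)\neq h_k'(y).\tag{6.3}$$

The function $h=\min_jh_j$ satisfies $0<h<\eta$ on $D$. If $y\in D$ and $h_j(y)=h(y)$ with $j=(i,\sigma)$, then $|t_\sigma(y-z_i)|<1$. Indeed, otherwise (B) would give $h_{(i,\tau)}(y)<h_j(y)$. So by (6.2), $h_j''(y)[e,e]=-2$ for some unit vector $e$.

*Step 4: smoothing.* Set

$$\psi_s=-\frac1s\log\sum_j\exp(-sh_j),\qquad\pi_j=\frac{\exp(-sh_j)}{\sum_k\exp(-sh_k)}.$$

Then $\psi_s\to h$ uniformly as $s\to\infty$, and

$$\psi_s''[e,e]=\sum_j\pi_jh_j''[e,e]-s\sum_{j<k}\pi_j\pi_k\langle h_j'-h_k',e\rangle^2.\tag{6.4}$$

We claim that for large $s$, every $y\in D$ has a unit vector $e$ with $\psi_s''(y)[e,e]\leq-1$. Otherwise, take $s_n\to\infty$ and points $y_n\to y$ where this fails, such that all the weights $\pi_j(y_n)$ converge. A limiting weight can be positive only if $h_j(y)=h(y)$.

If two limiting weights are positive, then (6.3) makes (6.4) tend to $-\infty$ for a suitable unit vector $e$. If only one is positive, Step 3 gives a unit vector $e$ for which the upper limit of (6.4) is at most $-2$. Both cases are contradictory, which proves the claim.

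Fix a large $s$ for which also $0<\psi_s<\eta$ on $D$. Multiply $\psi_s$ by a smooth cutoff with values in $[0,1]$ that equals $1$ near $D$ and is supported in $\{0<\psi_s<\eta\}$. The product is the required $\psi$. □

*Proof of Theorem 6.2.* We construct inductively finite-dimensional normed spaces $E_n$, finite-dimensional subspaces $F_n\subset X$, operators $Q_n:X\to E_n$ with $\|Q_n\|\leq1$, and functions $\psi_n,\theta_n\in C^\infty(E_n)$ such that:

1. $Q_nF_k=\{0\}$ whenever $k\neq n$;
2. $0\leq\theta_n\leq1$, with $\theta_n(y)=0$ for $\|y\|\leq n$ and $\theta_n(y)=1$ for $\|y\|\geq n+1$;
3. $0\leq\psi_n\leq\eta_n$, where $\eta_1=\frac12$ and $\eta_n=2^{-n}/(1+\sup\|\theta_{n-1}''\|)$ for $n\geq2$;
4. if $\|y\|\leq n+1$, then some unit vector $v\in F_n$ satisfies $\psi_n''(y)[Q_nv,Q_nv]\leq-2$.

Suppose that the objects with indices less than $n$ are given. Choose a closed subspace $Z\subset\bigcap_{k<n}\ker Q_k$ of finite codimension in $X$ which meets $\sum_{k<n}F_k$ only at $0$. Let $\Pi$ be a bounded projection of $X$ onto $Z$ that vanishes on this sum, and let $M=\|\Pi\|$.

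The space $Z$ is not 2-smoothable, since $X$ is isomorphic to its product with a finite-dimensional space. Apply Lemma 6.3 with $R=n+1$ and $\eta=\eta_n/(8M^2)$, obtaining a quotient map $q:Z\to E_n$ and a function $\psi$. Set

$$Q_n=q\Pi/M,\qquad\psi_n=8M^2\psi.$$

The unit ball of $E_n$ lies in the convex hull of finitely many vectors of norm less than $2$. Lift them to vectors in $Z$ of norm less than $2$, and let $F_n$ be the span of the lifts. Every unit vector $e\in E_n$ then equals $qz$ for some $z\in F_n$ with $\|z\|\leq2$. For $v=z/\|z\|$ we have $Q_nv=e/(M\|z\|)$, which gives property 4. Properties 1 and 3 hold by construction. A function $\theta_n$ as in property 2 exists, and has bounded second derivative, because $E_n$ is finite-dimensional.

Now define

$$\Phi(x)=\psi_1(Q_1x)+\sum_{n\geq2}\theta_{n-1}(Q_{n-1}x)\,\psi_n(Q_nx).$$

On each bounded set only finitely many terms are nonzero. Thus $\Phi$ is of class $C^\infty$, and $0\leq\Phi\leq1$.

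Given $x$, let $n$ be the least index with $\|Q_nx\|\leq n+1$. If $n\geq2$, then $\theta_{n-1}(Q_{n-1}x)=1$. Take $v\in F_n$ as in property 4 for $y=Q_nx$. By property 1, only the terms with indices $n$ and $n+1$ vary along the line $x+\mathbb Rv$. Therefore

$$\begin{aligned}\Phi''(x)[v,v]&=\psi_n''(y)[Q_nv,Q_nv]+\theta_n''(y)[Q_nv,Q_nv]\,\psi_{n+1}(Q_{n+1}x)\\&\leq-2+2^{-n-1}\leq-1.\qquad\square\end{aligned}$$
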